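# The Exact Price of Monotone Learning with a Parametric Belief Model

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization of a function from noisy measurements, using a parametric belief model that may be wrong. A correct model gives an opportunity cost of order $1/n$ after $n$ measurements. Under a wrong model, further measurements can raise the expected opportunity cost. We determine how much of the parametric speed can be kept if this must never happen for any function in a Hölder ball of smoothness $\alpha$. The best rate is $n^{-1/2}(\log n)^{-2}$ for $\alpha\le1$, $n^{-\alpha/2}$ for $1<\alpha<2$, and $1/n$ for $\alpha\ge2$. It is attained by a hierarchical policy that combines the parametric model with local polynomial models, and that is also minimax optimal over the whole ball up to a logarithm. For $\alpha<2$, any policy that is polynomially faster has polynomially large increases in its opportunity cost.

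**Keywords** Optimal learning · Stochastic search · Misspecified belief model · Monotone learning curves

## 1 Introduction

We wish to maximize an unknown function whose evaluations are noisy and costly, and we may be asked for a recommendation after any number of them. An experimenter who pays for another measurement expects that, on average, the recommendation will not get worse. In a correctly specified Bayesian model this holds on average over the prior [7], which is why the knowledge gradient of [6] and [11] is nonnegative. That argument gives no protection when the belief model is wrong.

[4] shows that a quadratic belief can mislead the knowledge gradient even on an asymmetric unimodal function. It proposes a hierarchy of local parametric models, seeking the speed of a parametric model together with the reliability of a nonparametric one. Its experiments reveal a "bump" in the average opportunity cost, which the authors tentatively attribute to interpolation between local models. We ask whether any method can be fast, reliable and free of bumps.

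Call a policy *monotone* on a class of functions if its expected opportunity cost is nonincreasing in $n$ for every member. We show that, among policies monotone on a Hölder ball of smoothness $\alpha$, the best rate on the functions that the belief model describes correctly is

$$
\rho_\alpha(n)=\begin{cases} n^{-1/2}(\log n)^{-2}, & 0<\alpha\le 1,\\ n^{-\alpha/2}, & 1<\alpha<2,\\ n^{-1}, & \alpha\ge 2.\end{cases}\tag{1}
$$

Thus the three goals are compatible when curvature is bounded. If kinks must be allowed for, a correct parametric model improves on $n^{-1/2}$ by exactly two logarithms.

Without monotonicity, the rates are well understood. [17] obtains $1/n$ for quadratics, and [14] obtains $n^{-(\beta-1)/\beta}$ for strongly concave functions of smoothness $\beta$. [20] shows that $n^{-\alpha/(2\alpha+d)}$ is, up to logarithms, the minimax rate over a Hölder ball in dimension $d$. Work on misspecified models, such as [1], bounds the loss caused by approximation error but does not compare different budgets. [12] shows that the probability of correct selection can fall as samples are added.

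Monotone learning curves have mainly been studied in supervised learning, following questions in [5] and [18]. [13] constructs a monotone universally consistent classifier. [3] makes any classifier monotone at an additive cost of $O(\sqrt{\log n/n})$ and leaves the optimal rate open. [10] retains fast rates under a high-probability version of monotonicity, and [16] treats maximum likelihood estimators. A stronger, conditional requirement appears in the study of learning automata and adaptive choice ([8], [2]). We borrow two devices. Testing a challenger against an incumbent comes from [19] and [10]. Degrading a recommendation on purpose, and paying for later mistakes by withdrawing the degradation, comes from [3]. To our knowledge, the rates (1) are new, as is the conflict between monotonicity and fast optimization.

The contributions are these: 1) we construct an exactly monotone policy that attains (1) on the model and a nearly minimax rate off it; 2) we show that any policy, including that of [4], can be made monotone at an additive cost of order $n^{-1/2}(\log n)^{-2}$ and an arbitrarily small loss in the exponent of its own rate; 3) we prove that (1) cannot be improved; 4) we show that polynomially faster policies have polynomially large bumps.

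Section 2 sets up the problem. Section 3 gives two ways of following a belief model with small losses, and Section 4 builds the policy from them. Section 5 proves the upper and lower bounds. Five technical lemmas are stated and proved in Appendix A.

## 2 Model

The set of alternatives is $\mathcal X=[0,1]^d$. Measuring $x^n$ gives

$$\hat y^{n+1}=f(x^n)+\epsilon^{n+1},$$

where the errors are independent, centered and normal. Their variance is known and is scaled to one. After $n$ observations, a policy $\pi$ chooses the next measurement $x^n$ and a recommendation $\hat x^n$, possibly at random. With $f^*=\max f$, its expected opportunity cost is

$$OC_f^\pi(n)=\mathbb E_f[f^*-f(\hat x^n)].$$

We drop $\pi$ when it is clear.

For $\alpha>0$ put $\ell=\lceil\alpha\rceil-1$. Let $\|f\|_\alpha$ be the largest among the supremum norms of the derivatives of order at most $\ell$ and the $(\alpha-\ell)$-Hölder constants of the derivatives of order $\ell$. Let $\mathcal H^\alpha=\{f:\|f\|_\alpha\le L\}$. A policy is **monotone on** $\mathcal H^\alpha$ if

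$$OC_f(n+1)\le OC_f(n)\qquad\text{for all } f\in\mathcal H^\alpha \text{ and } n\ge0 .$$

### 2.1 Parametric Beliefs

A linear belief model is a finite-dimensional space $\mathcal V$ of $C^\infty$ functions on $\mathcal X$, such as the polynomials of a given degree or the span of fixed radial basis functions. A compact set $\mathcal Q\subset\mathcal V$ is a **regular model** if:

- each $q\in\mathcal Q$ has a unique maximizer $x^*(q)$, which is interior and at which the Hessian is negative definite;
- $\mathcal Q$ contains a line segment on which $x^*(q)$ is not constant;
- $\max_{q\in\mathcal Q}\|q\|_\alpha<L$.

For example, with $L$ large enough, the functions $2\theta x-x^2$, $\theta\in[1/4,3/4]$, form a regular model.

### 2.2 Conventions

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,\alpha,L,\mathcal Q$ and the parameter $\eta$ of Section 3.2. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

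Our policies work in epochs $k=1,2,\dots$. Fix an integer $b$ with $b^{2\alpha/(2\alpha+d)}\ge16$, and set $m_k=b^{2k}$. Let $\mathcal X_k$ be the grid of mesh $m_k^{-\lceil1/\alpha\rceil}$. These grids are nested and $|\mathcal X_k|\le e^{Ck}$. Rounding to $\mathcal X_k$ changes the value of any $f\in\mathcal H^\alpha$ by at most $C/m_k$.

A quantity is *negligible* if its absolute value is at most $Ce^{-ck^2}$, uniformly over $\mathcal H^\alpha$. We write $\omega_k$ for any positive negligible bound. Note that $e^{Ck}\omega_k$ is again negligible. An event holds *with high probability* (w.h.p.) if its complement has negligible probability.

Table 1: Notation for the policy

| Variable | Description |
|---|---|
| $m_k$ | Order of the number of measurements in epoch $k$ |
| $y_k,\ W_k$ | Output of the tracker and its conditional mean value |
| $\varepsilon_k$ | Bound on the tracker's expected loss in epoch $k$ |
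| $v_k,\ \tau_k$ | Maximizer and accuracy of the local model |
| $z_k,\ h_k$ | Candidate and its handicap |
| $\nu,\ u$ | Initial recommendation law and default alternative |
| $D$ | Expected opportunity cost of the default |

## 3 Tracking a Belief Model

We first build procedures whose value falls only slightly from one epoch to the next, even when the belief is wrong.

A **tracker** takes a deterministic number of measurements in epoch $k$, at most $Cm_k$, and outputs $y_k\in\mathcal X_k$. It comes with a filtration $(\mathcal C_k)$ generated by part of its own history, and we put $W_k=\mathbb E[f(y_k)\mid\mathcal C_k]$. For every $f\in\mathcal H^\alpha$ we require:

- **(T1)** $\mathbb E[f(y_k)\mid\mathcal C_{k-1}]\ge W_{k-1}-\varepsilon_k$ for $k\ge2$.
- **(T2)** $f(y_k)\ge W_{k-1}-Ckm_k^{-1/2}$ w.h.p., for $k\ge2$.
- **(T3)** There is a $\mathcal C_k$-measurable rule $A_k$, known to the policy, such that $|A_k(g)-W_k|\le C(\|g-f\|_\infty+km_k^{-1/2})$ for all bounded $g$.

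The *tolerances* $\varepsilon_k$ are deterministic, with $0<\varepsilon_k\le Cm_k^{-1/2}$ and $\varepsilon_{k-1}\ge8\varepsilon_k$.

### 3.1 Least Squares on a Fixed Design

For a regular model, Lemma 1 gives design points $\xi=(\xi_1,\dots,\xi_p)$ and a map $T:\mathbb R^p\to\mathcal X$, with bounded first and second derivatives, such that $T(q(\xi))=x^*(q)$ for $q\in\mathcal Q$. In epoch $k$ we measure each design point $m_k$ times and form the vector $\bar Y$ of averages. We let $y_k$ be $T(\bar Y)$ rounded to $\mathcal X_k$.

**Proposition 1** *Let $\alpha>1$ and $\beta=\min(\alpha,2)$. This procedure is a tracker with $\varepsilon_k=Cm_k^{-\beta/2}$. For $f\in\mathcal Q$ it satisfies $\mathbb E[f^*-f(y_k)]\le Cm_k^{-\beta/2}$.*

*Proof* Take $\mathcal C_k$ trivial and put $x_f=T(f(\xi))$. Since $\bar Y\sim\mathcal N(f(\xi),I/m_k)$, Taylor's theorem gives

$$|\mathbb E\,T(\bar Y)-x_f|\le C/m_k,\qquad \mathbb E|T(\bar Y)-x_f|^\beta\le Cm_k^{-\beta/2}.$$

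Also $|f(x)-f(x_f)-\nabla f(x_f)\cdot(x-x_f)|\le C|x-x_f|^\beta$. Hence $|W_k-f(x_f)|\le Cm_k^{-\beta/2}$, which gives (T1). It also gives the last claim, because $x_f=x^*(f)$ on $\mathcal Q$.

The function $f$ is Lipschitz and $|y_k-x_f|\le Ckm_k^{-1/2}$ w.h.p., which gives (T2). For (T3), take $A_k(g)=g(T(g(\xi)))$ and use that $f$ and $T$ are Lipschitz. ∎

### 3.2 A Gradual Handover

When $\alpha\le1$, there is no linear term to average out. We instead pass from an old recommendation to a new one through about $\log n$ comparisons, whose threshold moves slowly in favor of the new one. The loss in each comparison is quadratic in the movement of the threshold. This is the source of the factor $(\log n)^{-2}$.

Fix any policy $\pi$ and any $\eta\in(0,1/2)$. Group the epochs into stages by

$$k_1=1,\qquad J_j=\lceil\eta k_j/10\rceil,\qquad k_{j+1}=k_j+2J_j+1.$$

Stage $j$ consists of the epochs $k_j\le k<k_{j+1}$ and uses one pair of alternatives. The *incumbent* is $x_j^-=y_{k_j-1}$, with $y_0\in\mathcal X_1$ arbitrary. The *challenger* $x_j^+$ is obtained by running $\pi$ until it has made $m_{k_j}$ measurements of its own, and rounding its recommendation to $\mathcal X_{k_j}$.

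Write $J=J_j$ and $k=k_j+J+i$, where $-J\le i\le J$. In epoch $k$ we measure each member of the pair $2m_k$ times. The difference $\hat\Delta$ of these fresh averages has mean $\Delta=f(x_j^+)-f(x_j^-)$ and variance $1/m_k$. We output

$$y_k=\begin{cases}x_j^+,&\sqrt{m_k}\,\hat\Delta+a_i>0,\\ x_j^-,&\text{otherwise,}\end{cases}\qquad\text{where}\quad a_i=\frac{i}{J+8-|i|}.\tag{2}$$

**Proposition 2** *For every $\alpha>0$, this procedure is a tracker with $\varepsilon_k=Ck^{-2}m_k^{-1/2}$. For $k\ge C$ and $f\in\mathcal H^\alpha$,*

$$\mathbb E[f^*-f(y_k)]\le2\sup_{m\ge m_k^{1-\eta/2}}OC_f^\pi(m)+\varepsilon_k.\tag{3}$$

*Proof* Let $\mathcal C_k$ be generated by the pairs of the stages begun by epoch $k$. It does not record the comparisons of the current stage. Then

$$W_k=f(x_j^-)+\Delta\,\Phi(\Delta\sqrt{m_k}+a_i),$$

and $ck\le J\le k$.

Within a stage, Lemma 3 with $t=\Delta\sqrt{m_{k-1}}$ gives

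$$W_{k-1}-W_k=m_{k-1}^{-1/2}\,t\,[\Phi(t+a_{i-1})-\Phi(bt+a_i)]\le Ck^{-2}m_k^{-1/2}.$$

In the first epoch of a stage, $a_i=-J/8$, and the second bound of Lemma 3 gives $W_k\ge f(y_{k-1})-\omega_k$. Taking the conditional expectation given $\mathcal C_{k-1}$ completes (T1).

Put $A_k(g)=\max\{g(x_j^-),g(x_j^+)\}$. Since $|a_i|\le k$, rule (2) selects the worse member with probability at most $\Phi(k-|\Delta|\sqrt{m_k})$. Therefore

$$0\le A_k(f)-W_k\le Ckm_k^{-1/2},\qquad f(y_k)\ge A_k(f)-2km_k^{-1/2}\ \text{ w.h.p.}$$

The first bound gives (T3). Within a stage, the second gives (T2), because $A_k(f)=A_{k-1}(f)\ge W_{k-1}$. At the start of a stage we have $A_k(f)\ge f(y_{k-1})$, and (T2) follows by using the second bound in epochs $k-1$ and $k$.

In the last epoch of stage $j$, $a_i=J/8$, so Lemma 3 gives $W_k\ge f(x_j^+)-\omega_k$. Thus each incumbent is, in expectation and up to a negligible amount, as good as the preceding challenger. For $k$ in stage $j\ge2$, the cost of $y_k$ is at most the sum of the costs of $x_j^-$ and $x_j^+$. Hence

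$$\mathbb E[f^*-f(y_k)]\le OC_f^\pi(m_{k_{j-1}})+OC_f^\pi(m_{k_j})+C/m_{k_{j-1}}.$$

Finally, $k_{j+1}\le(1+\eta/5)k_j+3$ implies $k_{j-1}\ge(1-\eta/2)k$ for large $k$. This proves (3). ∎

## 4 A Hierarchical Policy

The policy has three levels: a tracker, a local polynomial model, and a default alternative. They use separate measurements.

In each epoch we advance the tracker. We also build two independent local polynomial estimates $\tilde f_k$ and $\hat f_k$ from fresh measurements at a fixed set of nodes $\mathcal Z_k$. By Lemma 2, each uses between $m_k$ and $Cm_k$ measurements and is, w.h.p., uniformly within $Ckm_k^{-\alpha/(2\alpha+d)}$ of $f$. Set

$$\tau_k=C_0\,k\,m_k^{-\alpha/(2\alpha+d)}.$$

Our choice of $b$ gives $\tau_{k-1}\ge8\tau_k$. We take $C_0$ large enough that $3\varepsilon_k\le\tau_k$ and that (4) and (5) below hold.

### 4.1 Choosing a Candidate

Let $v_k$ maximize $\tilde f_k$ on $\mathcal X_k$. For $k\ge2$, define the tracker's shortfall and its estimate by

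$$S_k=f^*-W_{k-1},\qquad \hat S_k=\tilde f_k(v_k)-A_{k-1}(\tilde f_k).$$

By Lemma 2, (T2) and (T3), w.h.p.

$$f^*-f(v_k)\le\tau_k,\qquad|\hat S_k-S_k|\le\tau_k,\qquad f(y_k)\ge W_{k-1}-\tau_k.\tag{4}$$

The policy starts in *local mode*. In epoch $k\ge2$ it takes *tracking mode* if $\hat S_k\le2\tau_k$, takes local mode if $\hat S_k\ge4\tau_k$, and otherwise keeps its previous mode. The candidate and its *handicap* are

$$(z_k,h_k)=\begin{cases}(y_k,\varepsilon_k)&\text{in tracking mode},\\(v_k,\tau_k)&\text{in local mode}.\end{cases}$$

The recommendation will give up between $h_k/2$ and $2h_k$ of the candidate's value. Part (b) below shows that this reserve covers the losses of the next epoch.

**Proposition 3** *For $f\in\mathcal H^\alpha$ and $k\ge2$:*

*(a) $f^*-f(z_k)\le6\tau_k$ w.h.p.;*

*(b) $\mathbb E[f(z_k)-2h_k]\ge\mathbb E[f(z_{k-1})-h_{k-1}/2]-\omega_k$;*

*(c) $\mathbb E[f^*-f(z_k)+2h_k]\le3\,\mathbb E[f^*-f(y_{k-1})]+3\varepsilon_k+\omega_k$.*

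*Proof* Tracking mode implies $\hat S_k<4\tau_k$, so (a) follows from (4).

Let $\mathcal G$ be generated by $\mathcal C_{k-1}$ and $\tilde f_1,\dots,\tilde f_k$. It determines the modes in epochs $k-1$ and $k$. Define

$$\mathrm{New}=\mathbb E[f^*-f(z_k)+2h_k\mid\mathcal G],\qquad \mathrm{Old}=\mathbb E[f^*-f(z_{k-1})+h_{k-1}/2\mid\mathcal G].$$

Both are bounded, so we may work on the $\mathcal G$-measurable event where the first two bounds of (4) hold. The tracker is independent of the estimates. Using (T1), we obtain:

- $\mathrm{New}\le S_k+3\varepsilon_k$ if epoch $k$ is tracking, and $\mathrm{New}\le3\tau_k$ if it is local.
- $\mathrm{Old}\ge S_k+4\varepsilon_k$ if epoch $k-1$ is tracking, and $\mathrm{Old}\ge4\tau_k$ if it is local.

If the mode does not change, then $\mathrm{New}\le\mathrm{Old}$. A change to local mode implies $S_k\ge3\tau_k$. A change to tracking mode implies $S_k+3\varepsilon_k\le4\tau_k$. In both cases $\mathrm{New}\le\mathrm{Old}$ again, which proves (b).

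Local mode in epoch $k$ implies $\hat S_k>2\tau_k$, so $S_k\ge\tau_k$. Hence $\mathrm{New}\le3S_k+3\varepsilon_k$ in either mode, which proves (c). ∎

### 4.2 The Recommendation

Let $\nu$ be the mixture, with weights $2^{-k}$, of the uniform distributions on $\mathcal X_k\cup\mathcal Z_k$. It gives mass at least $e^{-Ck}$ to each point of $\mathcal X_k\cup\mathcal Z_k$. Write $\nu f=\int f\,d\nu$.

Before the first epoch, draw $X,X'$ independently from $\nu$ and measure each once. The *default* $u$ is the one with the larger observation. (That such a comparison improves the mean is a familiar principle of imitation rules [15].) We have $\mathbb Ef(u)=M(f)$, where

$$M(g)=\mathbb E\left[g(X')+(g(X)-g(X'))\,\Phi\!\left(\frac{g(X)-g(X')}{\sqrt2}\right)\right].$$

The functional $M$ is Lipschitz in the supremum norm and commutes with adding constants. Put

$$D=f^*-M(f),\qquad\hat D_k=\max_{\mathcal X_k}\hat f_k-M(\hat f_k).$$

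By Lemma 2,

$$|\hat D_k-D|\le\tau_k\quad\text{w.h.p.}\tag{5}$$

For $0\le h\le\tau_k$, define the *gate*

$$G_k(h)=\begin{cases}1-h/\hat D_k,&\hat D_k\ge16\tau_k\quad(\text{open}),\\0,&\text{otherwise}\quad(\text{closed}).\end{cases}$$

Let $w_k(h)$ be the mean of $G_k(h)$ when $f\equiv0$. It is negligible by (5), uniformly in $h$. The mean is the same for every constant function, because $\hat D_k$ is unchanged when a constant is added to the observations.

From the end of epoch $k$ until the end of epoch $k+1$, we draw the recommendation from

$$p_k=\frac1{m_k}\nu+\Big(1-\frac1{m_k}\Big)\Big[\delta_u+\big(G_k(h_k)-w_k(h_k)\big)(\delta_{z_k}-\delta_u)\Big],\tag{6}$$

where $\delta_x$ is the point mass at $x$. The total mass is one. Only the coefficient of $\delta_{z_k}$ can be negative, and it is at least $-\omega_k$, whereas $\nu(\{z_k\})/m_k\ge e^{-Ck}$. So $p_k$ is a probability distribution for all large $k$. We use (6) for $k\ge k_0$, where $k_0$ is a sufficiently large constant, and recommend from $\nu$ until epoch $k_0$ ends.

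Subtracting $w_k$ makes the recommendation have law exactly $\nu$ when $f$ is constant. Without this correction, even a negligible error could destroy monotonicity on a nearly constant function.

## 5 Convergence Results

### 5.1 Attainable Rates

**Theorem 1** *Let $\alpha>0$. In each of the following cases there is a policy that is monotone on $\mathcal H^\alpha$, satisfies*

$$\sup_{f\in\mathcal H^\alpha}OC_f(n)\le Cn^{-\alpha/(2\alpha+d)}\log n\qquad(n\ge2),\tag{7}$$

*and has the further property stated.*

*(a) Given a regular model $\mathcal Q$: for all $n\ge2$, $\ \sup_{q\in\mathcal Q}OC_q(n)\le C\rho_\alpha(n)$.*

*(b) Given a policy $\pi$ and $\eta\in(0,1/2)$: for every nonconstant $f\in\mathcal H^\alpha$ and all sufficiently large $n$,*

$$OC_f(n)\le6\sup_{m\ge n^{1-\eta}}OC_f^\pi(m)+\frac{C}{\sqrt n\,(\log n)^2}.$$

*The threshold on $n$ is uniform over any set of nonconstant functions that is compact in the supremum norm.*

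*Proof* Consider the policy of Section 4 with any tracker, and fix $f\in\mathcal H^\alpha$. Let $\sigma^2$ be the variance of $f$ under $\nu$, and put $\Gamma=M(f)-\nu f$. With $\Delta=f(X)-f(X')$ we have $\Gamma=\mathbb E[\Delta(\Phi(\Delta/\sqrt2)-1/2)]$. Since $|\Delta|\le2L$,

$$c\sigma^2\le\Gamma\le C\sigma^2.\tag{8}$$

Put $B_k=f(z_k)-M(f)$. The default is independent of the other levels, so the expected value of a recommendation drawn from (6) is

$$V_k=\nu f+\Big(1-\frac1{m_k}\Big)(\Gamma+U_k),\qquad U_k=\mathbb E\big[(G_k(h_k)-w_k(h_k))B_k\big].\tag{9}$$

*Step 1: monotonicity up to a negligible error.* Let $R_k=G_k(h_k)B_k$, so that $U_k-\mathbb ER_k$ is negligible. By (5) and Proposition 3(a), w.h.p. $\hat D_k-7\tau_k\le B_k\le\hat D_k+\tau_k$. On this event, an open gate implies $1/2\le B_k/\hat D_k\le2$, and therefore

$$R_k\ge0,\qquad B_k-2h_k\le R_k\le B_k-h_k/2.\tag{10}$$

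A closed gate gives $R_k=0$. Hence $U_k\ge-\omega_k$.

Let $k\ge3$. If $D<15\tau_{k-1}$, then gate $k-1$ is closed w.h.p., so $U_{k-1}$ is negligible.

If $D\ge15\tau_{k-1}$, then gate $k$ is open w.h.p., so $R_k\ge B_k-2h_k$ w.h.p. Also $R_{k-1}\le B_{k-1}-h_{k-1}/2$ w.h.p. For an open gate $k-1$ this is (10). For a closed one it holds because $B_{k-1}\ge9\tau_{k-1}$. Proposition 3(b) then gives $\mathbb ER_k\ge\mathbb ER_{k-1}-\omega_k$.

In both cases,

$$\min\{U_k,\ U_k-U_{k-1}\}\ge-\omega_k.\tag{11}$$

*Step 2: nearly constant functions.* On $\mathcal X_k\cup\mathcal Z_k$ we have $|f-\nu f|\le e^{Ck}\sigma$. Together with (8), this gives $|B_k|\le e^{Ck}\sigma$.

Let $\Xi$ be the sum of $(f(x)-\nu f)^2$ over the measurements used for $\hat f_k$. Then $\Xi\le e^{C_1k}\sigma^2$ for a constant $C_1$. Under the constant function $\nu f$, the likelihood ratio of these measurements for $f$ has mean one and variance $e^\Xi-1$. If $\sigma^2\le e^{-C_1k}$, the Cauchy–Schwarz inequality and $G_k^2\le G_k$ give

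$$|\mathbb E_fG_k(h)-w_k(h)|\le\sqrt{w_k(h)\,(e^\Xi-1)}\le\omega_k\sigma.$$

Since $\hat f_k$ is independent of $(z_k,h_k)$, it follows that $|U_k|\le\omega_k\sigma^2$. The same argument bounds $|U_{k-1}|$.

If instead $\sigma^2>e^{-C_1k}$, the error in (11) is at most $e^{C_1k}\omega_k\sigma^2$. So for every $f\in\mathcal H^\alpha$,

$$\min\{U_k,\ U_k-U_{k-1}\}\ge-\omega_k\sigma^2.\tag{12}$$

*Step 3: exact monotonicity.* By (8), (9) and (12), for large $k$,

$$
\begin{aligned}V_k-V_{k-1}&=\Big(\frac1{m_{k-1}}-\frac1{m_k}\Big)(\Gamma+U_k)+\Big(1-\frac1{m_{k-1}}\Big)(U_k-U_{k-1})\\&\ge\sigma^2\Big(\frac{c-\omega_k}{m_k}-\omega_k\Big).\end{aligned}
$$

Because $m_k\omega_k\to0$, this is nonnegative for all $k\ge k_0$, with $k_0$ independent of $f$. Likewise $\Gamma+U_{k_0}\ge0$, so $V_{k_0}\ge\nu f$. Epochs end at deterministic times, and the recommendation law changes only then. The policy is therefore monotone.

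*Step 4: rates.* By (9), $f^*-V_k\le D-U_k+C/m_k$. If $D<17\tau_k$, this is at most $C\tau_k$ by (11). If $D\ge17\tau_k$, the gate is open w.h.p., and (10) gives

$$f^*-V_k\le\mathbb E[f^*-f(z_k)+2h_k]+C/m_k.\tag{13}$$

This too is at most $C\tau_k$, by Proposition 3(a). When $k$ is the last epoch completed by time $n$, we have $m_k\le n\le Cm_k$. This proves (7), since the constant absorbs small $n$.

The support of $\nu$ is dense, so $D>0$ for nonconstant $f$. As $D$ is continuous in $f$, it is bounded away from zero on compact sets of nonconstant functions. On such a set, (13) holds for all large $k$, and Proposition 3(c) yields

$$f^*-V_k\le3\,\mathbb E[f^*-f(y_{k-1})]+3\varepsilon_k+C/m_k.$$

With the tracker of Proposition 2, this is (b). With the tracker of Proposition 1, it is (a) for $\alpha>1$.

For (a) with $\alpha\le1$, let $\pi$ measure the design points in rotation and recommend $T(\bar Y)$. By Lemma 1, $OC_q^\pi(m)\le C/m$ on $\mathcal Q$. Now apply (b) with $\eta=1/4$. ∎

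### 5.2 A Matching Lower Bound

By Lemma 1, a regular model contains a family $(q_\theta)_{\theta\in I}$, indexed by an interval, that is Lipschitz in $\theta$ and whose maximizer has first coordinate $\theta$. We write $\mathbb P_\theta$, $\mathbb E_\theta$ and $OC_\theta$ when the truth is $q_\theta$. The exceptional null set in the next theorem is of the kind familiar from superefficiency [9].

**Theorem 2** *If a policy is monotone on $\mathcal H^\alpha$, then for almost every $\theta\in I$,*

$$\limsup_{n\to\infty}\frac{OC_\theta(n)}{\rho_\alpha(n)}>0.$$

*Proof* Suppose that $OC_\theta(n)=o(\rho_\alpha(n))$ on a set $\Theta$ of positive measure. For integers $K$, put

$$r=2^{-K},\qquad n_0=\lceil\kappa r^{-2}\rceil,\qquad n_j=4^jn_0\quad(0\le j\le K).$$

By Lemma 5, $\int_I\mathbb P_\theta(|\hat x_1^{n_0}-\theta|<r)\,d\theta\le C\kappa^{1/4}$ for large $K$. Fix $\kappa>0$ so that this bound is less than $|\Theta|/10$. By Fatou's lemma, some $\theta\in\Theta$ satisfies

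$$\mathbb P_\theta(|\hat x_1^{n_0}-\theta|\ge r)\ge9/10\tag{14}$$

for infinitely many $K$. Fix this $\theta$ and let $K\to\infty$ along those values. Constants may now depend on $\kappa$.

By (14) and Lemma 1, $OC_\theta(n_0)\ge cr^2\ge c/n_0$. For $\alpha\ge2$ this is already a contradiction, so assume $\alpha<2$.

Choose a nondecreasing $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$, equals one on $[1,\infty)$, is concave on $[0,\infty)$, and has $\chi(0)\le1/10$. For example, mollify $\min\{(t+1/20)^+,1\}$ with a kernel supported in $[-1/20,1/20]$. Put

$$\chi_\pm(x)=\chi\big(\pm(x_1-\theta)/r\big),\qquad\Psi(n)=\mathbb E_\theta[\chi_+(\hat x^n)+\chi_-(\hat x^n)].$$

By (14), $\Psi(n_0)\ge9/10$. Since $n_K\ge\kappa r^{-4}$, we have $OC_\theta(n_K)=o(r^2)$. Hence $(\hat x_1^{n_K}-\theta)/r\to0$ in probability, and

$$\Psi(n_0)-\Psi(n_K)\ge7/10-o(1).\tag{15}$$

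We now show that monotonicity limits how fast $\Psi$ can fall. We have $\|\chi_\pm\|_\alpha\le Cr^{-\alpha}$. So there is $c_0>0$ such that $f=q_\theta+s\chi_\pm$ lies in $\mathcal H^\alpha$ whenever $0<s\le c_0r^\alpha$. For $m<n$, monotonicity at this $f$ gives

$$s\,\mathbb E_f[\chi_\pm(\hat x^m)-\chi_\pm(\hat x^n)]\le\mathbb E_f[q_\theta(\hat x^n)-q_\theta(\hat x^m)]\le\mathbb E_f[q_\theta^*-q_\theta(\hat x^m)].$$

Apply the first bound of Lemma 4 on the left and the second on the right, and add the two signs. If $s^2n\le1$, we obtain

$$\Psi(m)-\Psi(n)\le2s\sqrt n+\frac Cs\,OC_\theta(m)+\frac Cs\,e^{-1/(8s^2n)}.\tag{16}$$

We sum (16) over $(m,n)=(n_{j-1},n_j)$ for $1\le j\le K$, with amplitudes $s_j$ chosen as follows.

For $\alpha\le1$, take $s_j=1/(10K\sqrt{n_j})$. This is admissible for large $K$, since $s_j=o(r)$. The first terms of (16) sum to $1/5$. Since $\log n_{j-1}\ge cK$, each second term is $o(1/K)$, uniformly in $j$. Each third term is at most $e^{CK-cK^2}$. The total is at most $1/5+o(1)$, contradicting (15).

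For $1<\alpha<2$, take $s_j=c_02^{-j}r^\alpha$. Then $s_j\sqrt{n_j}\le Cr^{\alpha-1}$, so the first and third terms sum to $o(1)$. The second terms sum to $o(1)\sum_j2^{-j(\alpha-1)}=o(1)$. This again contradicts (15). ∎

The proof uses only the law of the recommendation at each budget. It therefore also applies when a different procedure is run for each budget, or when monotonicity is required only beyond a fixed budget.

If $d=1$ and the $q_\theta$ are concave, each $q_\theta+s\chi_\pm$ rises toward $\theta$ on one side and is concave on the other. So for a quadratic belief, the lower bound holds even if monotonicity is demanded only on smooth asymmetric unimodal functions, the shape that motivated [4].

**Corollary 1** *Among policies monotone on $\mathcal H^\alpha$, the optimal rate on a regular model is $\rho_\alpha$: the worst-case opportunity cost can be $O(\rho_\alpha(n))$ and cannot be $o(\rho_\alpha(n))$.*

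*If $\alpha\le1$, the same is true on every compact class $\mathcal F\subset\mathcal H^\alpha$ of nonconstant functions that contains a regular model and on which some policy has worst-case opportunity cost $O(n^{-\gamma})$ with $\gamma>1/2$.*

*Proof* Theorem 2 gives both lower bounds. The upper bounds follow from Theorem 1(a), and from Theorem 1(b) with $(1-\eta)\gamma>1/2$. ∎

The second statement covers the fast rates obtained from higher-order smoothness, as in [14]. When $\alpha\le1$, monotonicity reduces all of them to the same rate.

### 5.3 The Size of the Bumps

One might hope to keep a fast rate by tolerating small violations of monotonicity. The next result shows that the violations cannot be held within any constant factor.

**Theorem 3** *Let $\alpha<2$ and $\bar\alpha=\max(\alpha,1)$. Suppose a policy satisfies $\sup_{q\in\mathcal Q}OC_q(n)=O(n^{-\gamma})$ on a regular model, with $\gamma>\bar\alpha/2$. Then there is $\zeta>0$ such that, for infinitely many $n$, some $m<n$ and some $C^\infty$ function $f\in\mathcal H^\alpha$ satisfy*

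$$OC_f(n)>n^\zeta\,OC_f(m).$$

*Proof* Constants here may depend on the policy and on $\gamma$. We may assume $\gamma\le1$. Fix $\kappa>0$ with $3\kappa<2\gamma-\bar\alpha$, which also gives $\bar\alpha/\gamma+3\kappa<2$. Let $J$ be the least integer with $2+(J-1)\kappa>2/\gamma$. For small $r>0$ and $0\le j\le J$, put

$$n_j=\lceil r^{-2-(j-1)\kappa}\rceil,\qquad P_j=\tfrac12\,r^{\kappa(J-j)/(5J)}.$$

Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Set $\Psi(n)=\mathbb E_\theta\varphi((\hat x_1^n-\theta)/r)$.

By Lemma 5, we can choose $\theta$ with $\Psi(n_0)\le Cr^{\kappa/4}<P_0$. Since $OC_\theta(n_J)=o(r^2)$ uniformly in $\theta$, Lemma 1 and Markov's inequality give $\Psi(n_J)\ge P_J$. Hence for some $j\ge1$, the times $m=n_{j-1}$ and $n=n_j$ satisfy

$$\Psi(m)<P_{j-1},\qquad\Psi(n)\ge P_j,\qquad r^{-2}\le n\le2r^{-2/\gamma-\kappa}.$$

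Take

$$s=r^\kappa n^{-\bar\alpha/2},\qquad f(x)=q_\theta(x)-s\,\varphi((x_1-\theta)/r).$$

Since $s\le r^{\kappa+\alpha}$, we have $f\in\mathcal H^\alpha$ for small $r$. Since $s\sqrt n\le r^\kappa$, the exponential term in Lemma 4 is smaller than every power of $r$. Evaluating $f$ at distance $r$ from $x^*(q_\theta)$ along the first coordinate gives $q_\theta^*-Cr^2\le f^*\le q_\theta^*$. The second bound of Lemma 4, used in each direction, now yields

$$OC_f(m)\le C(m^{-\gamma}+sP_{j-1}),\qquad OC_f(n)\ge c\,sP_j-Cr^2.$$

From $m\ge cr^\kappa n$ and $n\ge r^{-2}$, we get

$$m^{-\gamma}\le Cs\,r^{2\gamma-\bar\alpha-2\kappa}\le CsP_{j-1}.$$

The upper bound on $n$ gives $sP_j\ge cr^{\bar\alpha/\gamma+3\kappa}$, so $r^2=o(sP_j)$. Therefore $OC_f(m)\le CsP_{j-1}$ and $OC_f(n)\ge csP_j$. Finally, $P_j/P_{j-1}=r^{-\kappa/(5J)}$ and $n\le2r^{-5}$. Letting $r\to0$ proves the claim with $\zeta=\kappa/(30J)$. ∎

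## 6 Conclusion

We have determined how much a parametric belief can accelerate noisy optimization when additional measurements must never hurt in expectation. With bounded curvature, one policy has the parametric rate, a nearly minimax nonparametric rate and a monotone opportunity cost. Below that smoothness, part of the parametric rate must be given up, and (1) gives the exact amount. For $\alpha<2$, bumps are therefore a property of every sufficiently fast method, however its local models are joined. This does not identify the cause of the particular bump observed in [4].

The results have limitations. The policy uses $\alpha$, $L$ and the noise variance, and we have not tried to make its constants practical. The lower bounds hold along sequences of budgets, and they concern a continuum of alternatives rather than a fixed grid. For $\alpha>1$, we do not know the exact monotone rate when the regular model is replaced by an infinite-dimensional class of smoother functions.

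## A Proofs

**Lemma 1** *Let $\mathcal Q$ be a regular model.*

*(i) For $q\in\mathcal Q$ and $x\in\mathcal X$, $\ c|x-x^*(q)|^2\le q^*-q(x)\le C|x-x^*(q)|^2$.*

*(ii) There are points $\xi_1,\dots,\xi_p$ and a map $T:\mathbb R^p\to\mathcal X$, with bounded first and second derivatives, such that $T(q(\xi))=x^*(q)$ on $\mathcal Q$.*

*(iii) After relabeling coordinates, there are a nondegenerate compact interval $I$ and functions $q_\theta\in\mathcal Q$, $\theta\in I$, with $x_1^*(q_\theta)=\theta$ and $\|q_\theta-q_{\theta'}\|_\infty\le C|\theta-\theta'|$.*

*Proof* Fix $q_0\in\mathcal Q$ and a small ball around $x^*(q_0)$. For all $q\in\mathcal V$ near $q_0$, the Hessian is uniformly negative definite on the ball, and the values outside it are uniformly below the maximum. So $q$ has a unique, interior, nondegenerate maximizer, and (i) holds near $q_0$. Compactness gives (i) on $\mathcal Q$. By the implicit function theorem, $x^*$ is smooth on an open set $\mathcal O\supset\mathcal Q$.

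Choose $p=\dim\mathcal V$ points at which evaluation identifies $\mathcal V$ with $\mathbb R^p$. Take a smooth cutoff $\psi$ with values in $[0,1]$, equal to one on $\mathcal Q$ and compactly supported in $\mathcal O$. If $x_0$ is the center of $\mathcal X$, then $T=\psi x^*+(1-\psi)x_0$ satisfies (ii).

On the segment contained in $\mathcal Q$, some coordinate of $x^*$ has nonzero derivative on a compact subsegment. Using that coordinate as the parameter gives (iii). ∎

**Lemma 2** *There is an estimate $\tilde f$, using between $m_k$ and $Cm_k$ measurements at predetermined points, such that $\|\tilde f-f\|_\infty\le Ckm_k^{-\alpha/(2\alpha+d)}$ w.h.p. Adding a constant to the observations adds the same constant to $\tilde f$.*

*Proof* Divide $\mathcal X$ into $N^d$ equal cubes, where $N=\lceil m_k^{1/(2\alpha+d)}\rceil$. Place in each a scaled copy of a fixed tensor grid of $(\ell+1)^d$ nodes, and measure every node $\lceil m_k^{2\alpha/(2\alpha+d)}\rceil$ times. In each cube, interpolate the averages by a polynomial of degree at most $\ell$ in each variable.

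The interpolation operator is linear and has norm at most $C$ in the supremum norm. It reproduces constants, and it reproduces the Taylor polynomial of $f$, which is within $CN^{-\alpha}$ of $f$ on the cube. Each average errs by more than $km_k^{-\alpha/(2\alpha+d)}$ with probability at most $2e^{-k^2/2}$. A union bound over the nodes completes the proof. ∎

**Lemma 3** *Let $b\ge2$, $J\ge1$ and $a_i=i/(J+8-|i|)$. For all real $t$ and $-J<i\le J$,*

$$t\,[\Phi(t+a_{i-1})-\Phi(bt+a_i)]\le C/J^2,\qquad t\,\Phi(-t-J/8)\le e^{-J^2/128}.$$

*Proof* Put $\delta=a_i-a_{i-1}>0$ and $a=\min(|a_{i-1}|,|a_i|)$. For $0\le l<J$,

$$a_{l+1}-a_l=\frac{1+a_l}{J+7-l}=\frac{(1+a_l)(1+a_{l+1})}{J+8}.$$

Together with $a_{-l}=-a_l$, this gives $\delta\le(1+a)/8$ and $\delta\le2(1+a)^2/J$.

The first expression in the lemma is positive only if $-\delta/(b-1)<t<0$. In that case both arguments of $\Phi$ lie in $[a_{i-1}-\delta,a_i]$ and differ by at most $\delta$. Every point of this interval has absolute value at least $a-\delta\ge(7a-1)/8$. So the expression is at most

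$$\frac{4(1+a)^4}{J^2}\,\phi\Big(\frac{(7a-1)^+}{8}\Big)\le\frac C{J^2}.$$

The second bound is trivial for $t\le0$. For $t>0$ it follows from $\Phi(-t-J/8)\le e^{-t^2/2}e^{-J^2/128}$. ∎

**Lemma 4** *Let $\|f-g\|_\infty\le s$, and let $Y\in[0,1]$ be determined by a policy's randomization and at most $n$ measurements. Then*

$$|\mathbb E_fY-\mathbb E_gY|\le s\sqrt n/2.$$

*If $s^2n\le1$, then also*

$$\mathbb E_fY\le e\,\mathbb E_gY+e^{-1/(8s^2n)}.$$

*Proof* Under $f$, the log likelihood ratio of the first $n$ measurements is

$$\log\Lambda=\sum_{t<n}(f-g)(x^t)\,\epsilon^{t+1}+\frac12\sum_{t<n}(f-g)(x^t)^2.$$

Its mean is at most $ns^2/2$, so Pinsker's inequality gives the first bound.

The first sum is a martingale whose moment generating function at $\lambda$ is at most $e^{\lambda^2ns^2/2}$. When $s^2n\le1$, the event $\Lambda>e$ forces this sum to exceed $1/2$. Hence $\mathbb P_f(\Lambda>e)\le e^{-1/(8s^2n)}$. The second bound follows, since $\mathbb E_f[Y\mathbf 1_{\{\Lambda\le e\}}]\le e\,\mathbb E_gY$. ∎

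**Lemma 5** *For every policy, every $n\ge1$ and every $0<r\le1$,*

$$\int_I\mathbb P_\theta(|\hat x_1^n-\theta|<r)\,d\theta\le C\,(r\sqrt n)^{1/2}.$$

*Proof* Divide $I$ into $N$ equal intervals. On each, replace $\mathbb P_\theta$ by the law at the left endpoint. By Lemmas 1 and 4, this changes the integrand by at most $C\sqrt n/N$. Under a fixed law, the integral over $\theta$ is at most $2r$, by Fubini's theorem. The total is therefore at most $2rN+C\sqrt n/N$. Take $N=\lceil(\sqrt n/r)^{1/2}\rceil$. ∎
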